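# A Randomized Polynomial Algorithm for Submodular Function Minimization from Midpoint Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract:** A general submodular function $f$ can be minimized exactly, in randomized polynomial time, when the only access to it is through the signs of $f(A)+f(C)-2f(B)$. The same holds when the only access is a fixed oracle that compares two differences of function values up to a constant factor.

## 1 Introduction

Consider a real function $f$ on the subsets of an $n$-element set $U$. It is called *submodular* when

$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$$

holds for all $X,Y\subseteq U$.

The first polynomial algorithms for minimizing such a function, due to Grötschel–Lovász–Schrijver [6], rest on the ellipsoid method. Combinatorial ones were found by Iwata–Fleischer–Fujishige [8] and Schrijver [17]. Schrijver asked whether multiplications and divisions, which play no part in the problem, can be avoided. Iwata [7] answered this with a *fully combinatorial* algorithm, which only adds, subtracts, and compares. A faster algorithm of this kind is due to Iwata–Orlin [9]. For progress with unrestricted arithmetic, see [3, 10, 12].

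Long sums play no part in the problem either. Its definition involves four values at a time. Yet the fully combinatorial algorithms keep a combination of extreme bases and test the signs of its entries, and the number of function values in such a test grows with $n$. It is therefore natural to ask whether function values need to be accumulated at all.

We show that they do not. A *midpoint comparison* takes three sets $A,B,C$ and returns the sign of

$$f(A)+f(C)-2f(B).$$

With $A=C$, it is an ordinary comparison of two values. We give a randomized algorithm that sees $f$ only through midpoint comparisons, runs in time polynomial in $n$, and returns an exact minimizer with probability at least $1-2^{-n}$ (Theorem 6.2). Nothing is assumed about the values, which may lie in any totally ordered abelian group (Corollary 6.3). To our knowledge, no polynomial algorithm for general submodular functions was known in which every test involves a bounded number of values.

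The algorithm cannot work by first recovering the values. Suppose the distinct values $a_0<a_1<\cdots$ satisfy $a_{i+1}-a_0>2(a_i-a_0)$. Then midpoint comparisons reveal nothing beyond their order. They do not even tell whether $a_2-a_0$ exceeds $3(a_1-a_0)$.

Accurate subtraction is also unnecessary. It is enough to compare two differences of values up to a constant factor, provided that the answers are fixed in advance (Theorem 7.1). In particular, an unknown increasing bi-Lipschitz transform of a submodular function, of bounded distortion, can be minimized exactly in randomized polynomial time.

Algorithms with short tests were known for special problems. Queyranne's algorithm [16] for finding a nontrivial minimizer of a symmetric submodular function compares two differences at a time. Cohen-Addad et al. [2] studied linear combinatorial optimization with comparisons of two values. The closest result is due to Fox–Woodruff [5], who solve the symmetric problem in that model. Our tests use one more value and apply to all submodular functions. Whether two values suffice for a polynomial algorithm in general is not settled here. The exponent in our running time is very large, and the algorithm uses ordinary arithmetic on numbers of its own, which are not function values.

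The main idea is to construct a certificate of near-optimality without knowing its coefficients. Comparisons describe the values seen so far by a linear model with unknown parameters. We generate one random list of linear orderings such that, for any value of the parameters, some convex combination of the corresponding greedy vectors is likely to be close to zero. The coefficients of this combination depend on the parameters and occur only in the analysis.

The construction combines Stein's integration by parts [18] with the perceptron argument of Novikoff [15]. It truncates a polynomial expansion in the manner used for parametric differential equations [1]. Random perturbation was used to obtain subgradients from inexact values by Lee–Sidford–Vempala [11]. The passage from approximate to exact minimization by adding arcs follows [3, 7, 8].

Section 2 collects facts on bases and lattices. Section 3 outlines the algorithm, whose two procedures Model and Explore are given in Sections 4 and 5. Section 6 completes the analysis, and Section 7 treats coarse comparisons.

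## 2 Bases and Lattices

Put $V=U\cup\{s,t\}$ with two new elements, and let $\nu=n+2$. For $s\in X\subseteq V\setminus\{t\}$, we write $f(X)$ for $f(X\setminus\{s\})$. For $x\in\mathbf R^V$ we write $x(X)=\sum_{v\in X}x(v)$, and $\chi_v$ is the unit vector of $v$.

A function $\varphi:2^V\to\mathbf R$ is *normalized* if $\varphi(\emptyset)=\varphi(V)=0$. A linear ordering $L=(v_1,\dots,v_\nu)$ has *prefixes* $L(v_i)=\{v_1,\dots,v_i\}$. It determines the *greedy vector*

$$y_L^\varphi(v)=\varphi(L(v))-\varphi(L(v)\setminus\{v\}).$$

We say that $L$ *sorts* $x$ if $x(v_1)\ge\dots\ge x(v_\nu)$, with ties broken by a fixed order of $V$. For this $L$, the Lovász extension [13] of a normalized function is

$$\widehat\varphi(x)=\langle y_L^\varphi,x\rangle=\sum_{i=1}^{\nu-1}\bigl(x(v_i)-x(v_{i+1})\bigr)\varphi(L(v_i)).$$

It is continuous in $x$, linear in $\varphi$, and nonnegative if $\varphi$ is nonnegative. These properties do not require submodularity.

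If $\varphi$ is also submodular, then $y_L^\varphi(X)\le\varphi(X)$ for all $L$ and $X$, by Edmonds [4]. Hence every convex combination $x$ of its greedy vectors satisfies

$$\varphi(X)\ge-\|x\|_1\qquad(X\subseteq V).\tag{1}$$

By a *lattice* we mean a nonempty family of the form

$$\mathcal D=\{X\mid s\in X\subseteq V\setminus\{t\},\ \text{no arc of }F\text{ leaves }X\},$$

given by a directed graph $(V,F)$. The *spread* of a family is the difference between the largest and the smallest value of $f$ on it.

**Lemma 2.1** *Let $\mathcal D$ be a lattice of spread $M$. In polynomial time and without oracle calls, one can list a subfamily of spread at least $M/(2n+1)$.*

*Proof.* Let $Z_0$ and $Z_1$ be the smallest and the largest member of $\mathcal D$. For $v\in Z_1\setminus Z_0$, let $R(v)$ be the set of vertices reachable from $\{s,v\}$. Obtain $R'(v)$ from it by deleting the strong component of $v$. All these sets belong to $\mathcal D$. List them, and let $r$ be their spread.

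Suppose $X\subsetneq Y$ are members of $\mathcal D$. Choose $v\in Y\setminus X$ with $R(v)$ minimal. Then $X\cap R(v)=R'(v)$, so

$$f(X\cup R(v))-f(X)\le f(R(v))-f(R'(v))\le r.$$

At most $n$ such steps lead from $X$ to $Y$. Hence $f(Z_1)-nr\le f(X)\le f(Z_0)+nr$ for every $X\in\mathcal D$, which gives $M\le(2n+1)r$. ■

For $S\subseteq V$, let $\overline S$ be the smallest member of $\mathcal D\cup\{\emptyset,V\}$ that includes $S$. It is found by a graph search. The following extension is standard; cf. [17].

**Lemma 2.2** *Let $h$ be submodular on $\mathcal D$, and put $h(\emptyset)=h(V)=0$. If all values of $h$ lie in an interval of length $2\nu$, then*

$$H(S)=h(\overline S)+2\nu\,|\overline S\setminus S|\tag{2}$$

*is a normalized submodular function that agrees with $h$ on $\mathcal D$.*

*Proof.* The function $h(X)+2\nu|X|$ is submodular and nondecreasing on $\mathcal D\cup\{\emptyset,V\}$. We have $\overline{S\cup S'}=\overline S\cup\overline{S'}$ and $\overline{S\cap S'}\subseteq\overline S\cap\overline{S'}$. Therefore $h(\overline S)+2\nu|\overline S|$ is submodular in $S$. Subtracting $2\nu|S|$ gives $H$. ■

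## 3 A Midpoint Algorithm

The algorithm keeps a lattice $\mathcal D$ that contains a minimizer of $f$, starting with $F=\emptyset$. For $u,v\in V$, put

$$\mathcal D_{uv}=\{X\in\mathcal D\mid u\in X,\ v\notin X\}.$$

This family is obtained by adding the arcs $(s,u)$ and $(v,t)$. Its complement in $\mathcal D$ is obtained by adding $(u,v)$. The pair $(u,v)$ is *proper* if both families are nonempty. A proper pair exists whenever $|\mathcal D|\ge2$.

A member of a lattice of spread $M$ is *good* if its value is within $M/\nu^2$ of the minimum over that lattice.

**Algorithm** Minimize:

**Step 1:** If $\mathcal D=\{X\}$, return $X\setminus\{s\}$.

**Step 2:** For each proper pair $(u,v)$, find a good member $X_{uv}$ of $\mathcal D_{uv}$.

**Step 3:** Add to $F$ a proper pair $(u,v)$ with the largest $f(X_{uv})$. Go to Step 1. ■

**Lemma 3.1** *There are at most $\nu^2$ iterations. If all the sets found in Step 2 are good, the output minimizes $f$.*

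*Proof.* A pair that has been added is never proper again, which bounds the number of iterations. We show that Step 3 does not change the minimum $f_*$ over $\mathcal D$. Let $M$ be the spread of $\mathcal D$. If $M=0$, this holds because the lattice stays nonempty.

Suppose $M>0$, and let $X$ maximize $f$ on $\mathcal D$. For $u\in X$ and $v\notin X$, let $Y_{uv}$ minimize $f$ on $\mathcal D_{uv}$. Then $X=\bigcup_{u\in X}\bigcap_{v\notin X}Y_{uv}$. The function $f-f_*$ is nonnegative and submodular on $\mathcal D$, so it is subadditive under both union and intersection. Hence

$$M\le\sum_{u\in X,\,v\notin X}\bigl(f(Y_{uv})-f_*\bigr).$$

Some term is at least $4M/\nu^2$, and its pair is proper. The pair selected in Step 3 therefore has $f(X_{uv})\ge f_*+4M/\nu^2$. Since $X_{uv}$ is good and $\mathcal D_{uv}$ has spread at most $M$, all the discarded sets have value greater than $f_*$. ■

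It remains to find a good member of a given lattice, which we again call $\mathcal D$, with spread $M$. Put

$$m=\lceil\log_2(2\nu^2)\rceil,\qquad\eta=2^{-m},\qquad\delta=\frac{\eta}{8\nu},\qquad J=\frac{2\nu}{\delta},\qquad G=3\nu^2.$$

We keep a *pool* $\mathcal P\subseteq\mathcal D$ that includes the sets of Lemma 2.1. Let $r$ be its spread, so that $M/(2n+1)\le r\le M$. Let $A_0$ be a member of $\mathcal P$ of least value. For $r>0$, define

$$a(X)=\frac{f(X)-f(A_0)}{r},\qquad h(X)=a(X)+\eta\qquad(X\in\mathcal D).$$

The values of $a$ lie in an interval of length $2n+1$ that contains $0$. Thus Lemma 2.2 applies to $h$ and yields a submodular function $H$. The algorithm never computes $r$, $a$, or $H$.

The numbers $a(X)$ for $X\in\mathcal P$ are the *pool values*. A set $S\subseteq V$ is *novel* if $\overline S\in\mathcal D$ and $a(\overline S)$ differs from every pool value by more than $\delta$.

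A *model* consists of nonnegative normalized functions $g,d_1,\dots,d_D$ on $2^V$ and rational numbers $\sigma_1,\dots,\sigma_D\in(0,1/4]$. These functions need not be submodular. A vector $\theta\in\mathbf R^D$ is *admissible* if $|\theta_j|\le\sigma_j$ for all $j$. We then write

$$g_\theta=g+\sum_j\theta_jd_j.$$

The model is *dominated* if

$$2\sum_jd_j(S)\le g(S)\le G\qquad(S\subseteq V).\tag{3}$$

It *fits* if some admissible $\theta$ satisfies $|H(S)-g_\theta(S)|\le\eta/(4\nu)$ for every $S$ that is not novel.

The procedure Model lists models, one of which is dominated and fits. The procedure Explore turns a model into a list of linear orderings.

**Procedure** Approx$(\mathcal D)$:

**Step 0:** Let $\mathcal P$ be the family of Lemma 2.1. If $f$ is constant on $\mathcal P$, return any member.

**Step 1:** Perform the following *round* $4J$ times.

- **(1-1)** Apply Model to $\mathcal P$.
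- **(1-2)** Apply Explore to each listed model.
- **(1-3)** For each prefix $S$ of each resulting ordering, add $\overline S$ to $\mathcal P$ if $\overline S\in\mathcal D$.

**Step 2:** Return a member of $\mathcal P$ of least value. ■

## 4 The Modeling Procedure

The procedure first sorts the pool. A *block* is a set of consecutive pool values, and its *width* is its maximum minus its minimum. A block of positive width can be *split* by midpoint comparisons. Its lower part consists of the values not exceeding the midpoint of its two ends, and its upper part consists of the others. Both parts are nonempty and have at most half the width.

Start with the block of all pool values, whose ends are $0$ and $1$. Split it, set the upper part aside, and continue with the lower part. Stop after $m$ splits, or earlier if the width becomes zero. The parts set aside and the last lower part are called *bands*. There are at most $m+1$ of them.

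In a band that was set aside, every value exceeds half of the largest one. In the last band, every value is at most $\eta$. The *scale* $p_C$ of a band $C$ is the least power of two that is at least $\max C+\eta$. It follows that $\eta\le p_C\le2$ and

$$p_C/4<x+\eta\le p_C\qquad(x\in C).\tag{4}$$

Next, split each band recursively to form a binary tree whose root has depth $0$. Stop at blocks of width zero and at depth $\lceil\log_2(2/\delta)\rceil$. Every leaf then has width at most $\delta$. Number the nodes of all these trees by $j=1,\dots,D$.

The *offset* $o_j$ of a root is its minimum plus $\eta$. The offset of any other node is its minimum minus the minimum of its parent. For a node $j$ of depth $k$ in the tree of $C$, we have $0\le o_j\le2^{1-k}p_C$. Put

$$b_j=\frac{p_C}{32(k+1)^2},\qquad e_j=64(k+1)^22^{-k},\qquad\sigma_j=\min\{1/4,\,e_j\}.$$

Then $o_j/b_j\le e_j\le144$. Call $j$ *heavy* if $e_j>1/4$, which happens only for $k\le16$.

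The scales and the offsets are unknown. The procedure enumerates all *guesses*, each consisting of the following data.

- For each band, a power of two in $[\eta,2]$, nonincreasing from the top band to the bottom band. It is used in place of $p_C$ in the definition of $b_j$.
- For each heavy node, an integer $N_j\in\{0,\dots,576\}$.

Put $c_j=N_jb_j/4$ for heavy nodes and $c_j=0$ for the others. The guess is *correct* if the scales are the true ones and $N_j=\lfloor4o_j/b_j\rfloor$.

For $X\in\mathcal D$, take the pool value nearest to $a(X)$, preferring the smaller in case of a tie. It can be identified by midpoint comparisons. Let $\Pi(X)$ be the set of nodes that contain this value, and put $\Pi(\emptyset)=\Pi(V)=\emptyset$. Each guess gives the model

$$g(S)=2\nu\,|\overline S\setminus S|+\sum_{j\in\Pi(\overline S)}c_j,\qquad d_j(S)=\begin{cases}b_j&\text{if }j\in\Pi(\overline S),\\0&\text{otherwise.}\end{cases}$$

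**Theorem 4.1** *The procedure* Model *lists $\nu^{O(1)}$ models, each with*

$$D=\nu^{O(1)},\qquad\sum_j\sigma_j^{3/2}=O(\log\nu).$$

*These bounds do not depend on the pool. At least one of the models is dominated and fits. The models can be constructed and evaluated with midpoint comparisons in time polynomial in $\nu$ and $|\mathcal P|$.*

*Proof.* There are at most $4^{m+1}$ monotone choices of scales and at most $2^{17}(m+1)$ heavy nodes. The number of guesses is thus $2^{O(m)}=\nu^{O(1)}$. The depth limit gives $D=O(m/\delta)$. Each tree has at most $2^k$ nodes of depth $k$, so

$$\sum_j\sigma_j^{3/2}\le(m+1)\sum_{k\ge0}512(k+1)^32^{-k/2}=O(\log\nu).$$

The time bound is clear from the construction.

Consider the correct guess, and put $\theta_j=(o_j-c_j)/b_j$. Then $0\le\theta_j\le\sigma_j$. If $\overline S\in\{\emptyset,V\}$, then $g_\theta(S)=H(S)$ and (3) holds at $S$.

Otherwise $\Pi(\overline S)$ is a path from the root to a leaf in the tree of some band $C$. Let $x$ be the minimum of this leaf. Summing along the path, we have

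$$\sum o_j=x+\eta,\qquad\sum b_j\le p_C/16.$$

Together with (4), this gives

$$2\ge\sum c_j\ge\frac{p_C}{4}-\frac{p_C}{64}\ge2\sum b_j,$$

which implies (3). Moreover, $g_\theta(S)-H(S)=x-a(\overline S)$ by (2). If $S$ is not novel, $a(\overline S)$ is within $\delta$ of a value in the leaf. Hence $|x-a(\overline S)|\le2\delta=\eta/(4\nu)$. ■

## 5 The Exploring Procedure

This section works with a single model and makes no use of submodularity.

Let $\xi=(\xi_1,\dots,\xi_D)$ have independent coordinates with the hyperbolic secant density

$$\omega(x)=\frac1{2\cosh(\pi x/2)}.$$

We choose this density because $|\omega'/\omega|\le\pi/2<2$. Its moment generating function is $1/\cos\theta$ for $|\theta|<\pi/2$. For a function $\psi$ of $\xi$, write $\|\psi\|=(\mathbf E\,\psi(\xi)^2)^{1/2}$.

The Meixner–Pollaczek polynomials $P_k$, of degree $k$ and with rational coefficients, are defined by

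$$\sum_{k\ge0}P_k(x)q^k=\frac{\exp(x\arctan q)}{\sqrt{1+q^2}}\qquad(|q|<1).\tag{5}$$

They are orthonormal with respect to $\omega$ (see [14]). Indeed, the product of the right sides for $q$ and $q'$ has expectation $1/(1-qq')$. Differentiating (5) in $x$ gives $P_k'=P_{k-1}-P_{k-3}/3+P_{k-5}/5-\cdots$, and hence $\|P_k'\|\le2$.

For $\alpha\in\mathbf Z_{\ge0}^D$, put $P_\alpha(\xi)=\prod_jP_{\alpha_j}(\xi_j)$. We write $\tau_j=2\sigma_j$ and $\tau^\alpha=\prod_j\tau_j^{\alpha_j}$. Fix an integer $\Xi\ge\exp(6\sum_j\sigma_j^{3/2})$. For the models of Theorem 4.1, we may take $\Xi=\nu^{O(1)}$. Since $\tau_j\le1/2$, we have

$$\sum_\alpha(\tau^\alpha)^{3/2}=\prod_j\bigl(1-\tau_j^{3/2}\bigr)^{-1}\le\Xi.\tag{6}$$

Define

$$\gamma=\frac\eta2,\qquad\zeta=\frac1{\Xi^2}\left(\frac{\gamma}{48\nu G(D+1)}\right)^4,\qquad\Lambda=\{\alpha\mid\tau^\alpha\ge\zeta\}.$$

By (6), $|\Lambda|\le\Xi\zeta^{-3/2}$. The set $\Lambda$ is closed downward, so it can be listed by a search from $\alpha=0$. Its members have total degree at most $\log_2(1/\zeta)$.

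For an admissible $\theta$, put $q_j=\tan\theta_j$, so that $|q_j|\le\tau_j$. Consider the positive function

$$w(\xi)=\prod_j\cos\theta_j\,\exp(\theta_j\xi_j)=\sum_\alpha q^\alpha P_\alpha(\xi)$$

and its truncation $\widetilde w=\sum_{\alpha\in\Lambda}q^\alpha P_\alpha$. The values of $w$ will be the unknown coefficients of our certificate. We have $\mathbf E\,w=1$ and $\partial_jw=\theta_jw$. The latter identity lets the algorithm differentiate where it would otherwise have to multiply by $\theta_j$.

**Lemma 5.1** *We have $\|\widetilde w\|^2\le\|w\|^2\le\Xi$. The function*

$$\Delta=|w-\widetilde w|+\sum_j|\theta_jw-\partial_j\widetilde w|$$

*satisfies $\mathbf E\,\Delta\le\gamma/(16\nu G)$.*

*Proof.* The first claim follows from orthonormality and (6). For $\alpha\notin\Lambda$ we have $(q^\alpha)^2\le\zeta^{1/2}(\tau^\alpha)^{3/2}$. Hence $\|w-\widetilde w\|\le\zeta^{1/4}\Xi^{1/2}$.

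Differentiating (5) shows that

$$\theta_jw-\partial_j\widetilde w=\sum_{\alpha\notin\Lambda}q^\alpha\partial_jP_\alpha,$$

where the series converges absolutely in norm. The terms with $\alpha_j=0$ vanish. The terms with a common value $\alpha_j=k\ge1$ are mutually orthogonal, since they differ in some other coordinate of $\alpha$. The sum of $(\tau^\alpha)^{3/2}$ over these terms is at most $2^{-3k/2}\Xi$. Therefore

$$\|\theta_jw-\partial_j\widetilde w\|\le2\zeta^{1/4}\Xi^{1/2}\sum_{k\ge1}2^{-3k/4}\le3\zeta^{1/4}\Xi^{1/2}.$$

Thus $\mathbf E\,\Delta\le3(D+1)\zeta^{1/4}\Xi^{1/2}=\gamma/(16\nu G)$. ■

The procedure keeps a polynomial map $z=\sum_{\alpha\in\Lambda}P_\alpha z_\alpha$ with coefficients $z_\alpha\in\mathbf R^V$. These maps form a Euclidean space with inner product $\langle z,z'\rangle=\sum_\alpha\langle z_\alpha,z'_\alpha\rangle$. For a point $\xi$ and an ordering $L$, let $\ell_{\xi,L}$ be the element of this space with coefficients

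$$P_\alpha(\xi)\,y_L^g+\sum_j\partial_jP_\alpha(\xi)\,y_L^{d_j}\qquad(\alpha\in\Lambda).$$

Equivalently,

$$\langle\ell_{\xi,L},z\rangle=\langle y_L^g,z(\xi)\rangle+\sum_j\langle y_L^{d_j},\partial_jz(\xi)\rangle.\tag{7}$$

Put

$$Q=2\nu G+|\Lambda|\nu G^2(2D+1)^2,\qquad T=\lceil256\,\nu\,\Xi\,Q/\gamma^2\rceil.$$

**Procedure** Explore:

**Step 0:** Put $z:=0$.

**Step 1:** For $i=1,\dots,T$, do the following.

- **(1-1)** Draw a fresh copy $\xi^i$ of $\xi$ and an independent uniform point $\rho^i\in[0,1]^V$.
- **(1-2)** Let $L_i$ sort $z(\xi^i)+\rho^i$.
- **(1-3)** Put $z:=z-\ell_{\xi^i,L_i}$.

**Step 2:** Return $L_1,\dots,L_T$. ■

For now these numbers are treated as exact reals. The perturbation $\rho^i$ is there to permit finite precision in Section 6.

**Lemma 5.2** *Suppose the model is dominated. Fix $z$ and $\rho\in[0,1]^V$, and let $L=L_\xi$ sort $z(\xi)+\rho$. Then $\mathbf E\,\langle\ell_{\xi,L},z\rangle\ge-\nu G$.*

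*Proof.* Put $x(\xi)=z(\xi)+\rho$ and $\psi_j(\xi)=\widehat{d_j}(x(\xi))\ge0$. On a line parallel to the $j$th axis, any two coordinates of $x$ are either identical or equal at finitely many points. Thus $L$ is locally constant on this line outside a finite set. Along the line, $\psi_j$ is continuous and piecewise polynomial, with derivative $\langle y_L^{d_j},\partial_jz(\xi)\rangle$.

All these functions have polynomial growth, and $\omega$ decays exponentially. Integration by parts therefore gives

$$\mathbf E\,\langle y_L^{d_j},\partial_jz(\xi)\rangle=-\mathbf E\left[\frac{\omega'(\xi_j)}{\omega(\xi_j)}\,\psi_j(\xi)\right]\ge-2\,\mathbf E\,\psi_j(\xi).$$

The first term of (7) equals $\widehat g(x(\xi))-\langle y_L^g,\rho\rangle$, and $\langle y_L^g,\rho\rangle\le\nu G$. Consequently,

$$\mathbf E\,\langle\ell_{\xi,L},z\rangle\ge\mathbf E\Bigl[\widehat g(x(\xi))-2\sum_j\widehat{d_j}(x(\xi))\Bigr]-\nu G.$$

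The expression in brackets is the Lovász extension of $g-2\sum_jd_j$, which is nonnegative by (3). ■

**Theorem 5.3** *Suppose the model is dominated, and fix an admissible $\theta$. With probability at least $1/2$, some convex combination $x$ of $y_{L_1}^{g_\theta},\dots,y_{L_T}^{g_\theta}$ satisfies $\|x\|_1\le\eta/2$.*

*Proof.* By (3), the entries of all greedy vectors of $g$ and $d_j$ are at most $G$ in absolute value. Since $\|P_\alpha\|=1$ and $\|\partial_jP_\alpha\|\le2$, we obtain

$$\mathbf E\,\|\ell_{\xi^i,L_i}\|^2\le|\Lambda|\nu G^2(2D+1)^2.$$

Apply Lemma 5.2 conditionally on the past and on $\rho^i$. It follows that each iteration increases $\mathbf E\,\|z\|^2$ by at most $Q$. The final map $z=-\sum_i\ell_{\xi^i,L_i}$ thus satisfies $\mathbf E\,\|z\|\le\sqrt{QT}$.

Put

$$W=\sum_iw(\xi^i),\qquad Y=\sum_iw(\xi^i)\,y_{L_i}^{g_\theta}.$$

For $v\in V$, equation (7) gives

$$\langle\ell_{\xi,L},\widetilde w\chi_v\rangle=\widetilde w(\xi)\,y_L^g(v)+\sum_j\partial_j\widetilde w(\xi)\,y_L^{d_j}(v).$$

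This differs from $w(\xi)\,y_L^{g_\theta}(v)$ by at most $G\Delta(\xi)$. Summing over the iterations, we get

$$|Y(v)|\le|\langle z,\widetilde w\chi_v\rangle|+G\sum_i\Delta(\xi^i).$$

The $\nu$ maps $\widetilde w\chi_v$ are mutually orthogonal and have norm at most $\sqrt\Xi$. Lemma 5.1 and the choice of $T$ now yield

$$\mathbf E\,\|Y\|_1\le\sqrt{\nu\,\Xi\,QT}+\frac{\gamma T}{16}\le\frac{\gamma T}{8}.$$

By Markov's inequality, $\|Y\|_1>\gamma T/2$ has probability at most $1/4$. The variable $W$ has mean $T$ and variance at most $T\Xi$. Hence $W<T/2$ has probability at most $4\Xi/T\le1/4$. Outside these two events, $x=Y/W$ is a convex combination with $\|x\|_1\le\gamma=\eta/2$. ■

## 6 Complexity

We first show that a round is likely to discover a new value unless the pool already contains a good set.

**Lemma 6.1** *The procedure* Approx *returns a good member of $\mathcal D$ with probability at least $1/2$.*

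*Proof.* If it stops in Step 0, then $M=0$ by Lemma 2.1. Otherwise, consider a round that starts when $A_0$ is not good. A minimizer $X$ of $f$ on $\mathcal D$ then has $a(X)<-1/\nu^2\le-2\eta$, so that $H(X)<-\eta$.

By Theorem 4.1, one of the models is dominated and fits with some $\theta$. Both are determined before the random choices of this round. With probability at least $1/2$, its orderings admit the convex combination of Theorem 5.3.

Suppose this happens and none of their prefixes is novel. Then $\|y_{L_i}^H-y_{L_i}^{g_\theta}\|_1\le\eta/2$ for every $i$. The same convex combination of the vectors $y_{L_i}^H$ has $\ell_1$-norm at most $\eta$. By (1), this contradicts $H(X)<-\eta$. Thus the round finds a novel set with conditional probability at least $1/2$.

A round that finds a novel set adds a value of $f$ whose distance from all earlier values in the pool exceeds $\delta r\ge M/J$. At most $J$ rounds can do so. The expected number of rounds that start with $A_0$ not good is therefore at most $2J$. If the output is not good, all $4J$ rounds start in this way. By Markov's inequality, this has probability at most $1/2$. ■

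**Theorem 6.2** *There is a randomized algorithm that accesses a submodular function $f:2^U\to\mathbf R$ only by midpoint comparisons and returns a minimizer with probability at least $1-2^{-n}$. The number of comparisons and bit operations is bounded by a polynomial in $n$.*

*Proof.* Minimize asks for at most $\nu^4$ good sets. For each of them, run Approx independently $n+1+\lceil4\log_2\nu\rceil$ times and take the best output. By Lemmas 3.1 and 6.1, the algorithm with exact reals fails with probability at most $2^{-n-1}$.

By Theorem 4.1, the number of models and the quantities $D$ and $\Xi$ are $\nu^{O(1)}$, independently of the pool. The same then holds for $1/\zeta$, $|\Lambda|$, and $T$. Each round thus adds $\nu^{O(1)}$ sets to the pool, and there are $4J=O(\nu^4)$ rounds. The total number of steps is polynomial.

It remains to remove the exact reals from Explore. Generate each coordinate of $\xi^i$ as $(2/\pi)\ln\tan(\pi\lambda/2)$, with $\lambda$ uniform in $(0,1)$. For a positive integer $b$, consider the following events:

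- one of the numbers $\lambda$ lies within $2^{-b}$ of $0$ or $1$;
- two coordinates of a vector $z(\xi^i)+\rho^i$ differ by at most $2^{-b}$.

Each individual event has probability at most $2^{1-b}$, in the second case because $\rho^i$ is independent of $z(\xi^i)$. The whole execution involves polynomially many of them. For a suitable $b=n+O(\log\nu)$, none occurs except with probability $2^{-n-1}$.

Assume that none occurs. Given the earlier orderings, $z(\xi^i)$ is an explicit polynomial of degree $O(\log\nu)$ in $\xi^1,\dots,\xi^i$, whose coordinates are $O(b)$. Polynomially many leading bits of the random numbers therefore determine $z(\xi^i)+\rho^i$ to within $2^{-b-2}$, in polynomial time. By induction, the computation at this fixed precision produces the same orderings as the exact one. All other parts of the algorithm are discrete. The total failure probability is at most $2^{-n}$. ■

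**Corollary 6.3** *Theorem 6.2 holds for submodular functions with values in any totally ordered abelian group.*

*Proof.* Record the signs of all expressions $f(A)+f(B)-f(A')-f(B')$. They form a finite homogeneous system of equations and strict inequalities. Suppose it has no rational solution. By Motzkin's transposition theorem, an integer combination of the equations and a nonzero nonnegative integer combination of the inequalities then add up to $0>0$. This is impossible in an ordered group.

Hence some rational function has the same signs as $f$. It is submodular, has the same minimizers, and gives the same oracle answers. ■

## 7 Coarse Comparisons

Fix an integer $\kappa\ge1$. A *$\kappa$-coarse oracle* takes sets $A,B,A',B'$ and returns the sign of

$$\lambda\bigl(f(A)-f(B)\bigr)-\bigl(f(A')-f(B')\bigr),$$

where $\lambda\in[1/\kappa,\kappa]$ is unknown. The factor $\lambda$ may depend arbitrarily on the four sets, but it is fixed before the algorithm starts.

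For example, suppose we can evaluate only $\phi\circ f$, where $\phi$ is an unknown function whose difference quotients lie in $[c,\kappa c]$ for some $c>0$. Comparing two differences of $\phi\circ f$ then gives a $\kappa$-coarse oracle for $f$.

**Theorem 7.1** *For each fixed $\kappa$, a submodular function $f:2^U\to\mathbf R$ can be minimized from a $\kappa$-coarse oracle in time polynomial in $n$, with probability at least $1-2^{-n}$.*

*Proof.* Taking $A'=B'$ compares two values exactly. We redefine $\delta=\eta/(8\kappa\nu)$ and keep $J=2\nu/\delta$. Only Theorem 4.1 needs a new proof. Put $\mu=\kappa/(\kappa+1)$. The constants below depend on $\kappa$.

To split a block with ends $x_0<x_1$, scan its values $x$ upward and compare $x-x_0$ with $x_1-x$. The answer is negative at $x_0$ and positive at $x_1$. Cut just before the first positive answer. Both parts have width at most $\mu(x_1-x_0)$.

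Form the bands with at most $\lceil\log_{1/\mu}(1/\eta)\rceil$ splits, and the trees with depth limit $\lceil\log_{1/\mu}(2/\delta)\rceil$. There are still $O(\log\nu)$ bands, $\nu^{O(1)}$ nodes, and $\nu^{O(1)}$ monotone choices of scales. The lower bound in (4) becomes $(1-\mu)p_C/2$. Accordingly, for a node of depth $k$ we put

$$b_j=\frac{(1-\mu)p_C}{16(k+1)^2}.$$

The depth alone no longer bounds the offsets well enough, so we also rank the nodes of each tree. Nodes of the same depth span disjoint intervals. For $0<\beta\le1$, the number of nodes of width at least $\beta p_C$ is therefore at most

$$\beta^{-1}\bigl(1+\log_{1/\mu}\beta^{-1}\bigr)=O(\beta^{-6/5}).$$

Hence the $i$th largest width is $O(i^{-5/6})p_C$.

Compare the widths of each pair of nodes once, resolve ties by index, and rank the nodes by decreasing number of wins. A loser is at most $\kappa$ times as wide as its winner. If $j$ is more than $\kappa^2$ times as wide as $j'$, then $j$ beats $j'$ and every node that $j'$ beats, so $j$ is ranked earlier. The node of rank $i$ thus has width $O(i^{-5/6})p_C$. If its depth is $k$, its width is also at most $\mu^kp_C$. A weighted geometric mean of these bounds is $O(i^{-3/4}\mu^{k/10})p_C$.

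It follows that each child $j$ of this node satisfies $o_j/b_j\le e_j$ for a known positive rational $e_j=O(i^{-3/4})$. For a root, take $e_j=16/(1-\mu)$. Define $\sigma_j$ and the heavy nodes from $e_j$ as before. Each tree has $O(1)$ heavy nodes, each with $O(1)$ possible values of $N_j$. It contributes $O(\sum_ii^{-9/8})=O(1)$ to $\sum_j\sigma_j^{3/2}$.

To define $\Pi(X)$, locate $a(X)$ among the pool values. If it lies strictly between two consecutive ones, choose between them by one coarse comparison. Otherwise take the nearest one. The chosen value is at most $\kappa$ times as far from $a(X)$ as the nearest. Since the oracle is fixed, $\Pi$ is a well-defined function.

For the correct guess, the sums along a path satisfy

$$\sum b_j\le\frac{(1-\mu)p_C}{8},\qquad2\ge\sum c_j\ge(1-\mu)p_C\Bigl(\frac12-\frac1{32}\Bigr).$$

The model is therefore dominated. At a set that is not novel, its error is at most $(\kappa+1)\delta\le\eta/(4\nu)$, so it fits. The proofs of Lemma 6.1 and Theorem 6.2 now apply unchanged. ■

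## References

[1] A. Cohen, R. DeVore, and C. Schwab: Convergence rates of best $N$-term Galerkin approximations for a class of elliptic sPDEs, *Found. Comput. Math.*, 10 (2010), 615–646.

[2] V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M. R. Pittu, J. Schneider, and D. P. Woodruff: Combinatorial optimization using comparison oracles, arXiv:2511.15142, 2025.

[3] D. Dadush, L. A. Végh, and G. Zambelli: Geometric rescaling algorithms for submodular function minimization, arXiv:1707.05065, 2017.

[4] J. Edmonds: Submodular functions, matroids, and certain polyhedra, *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, 69–87.

[5] J. Fox and D. P. Woodruff: Symmetric submodular minimization from comparisons, arXiv:2610.10518, 2026.

[6] M. Grötschel, L. Lovász, and A. Schrijver: *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, 1988.

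[7] S. Iwata: A fully combinatorial algorithm for submodular function minimization, *J. Combin. Theory*, B84 (2002), 203–212.

[8] S. Iwata, L. Fleischer, and S. Fujishige: A combinatorial strongly polynomial algorithm for minimizing submodular functions, *J. ACM*, 48 (2001), 761–777.

[9] S. Iwata and J. B. Orlin: A simple combinatorial algorithm for submodular function minimization, *Proc. SODA*, 2009, 1230–1237.

[10] H. Jiang: Minimizing convex functions with rational minimizers, arXiv:2007.01445, 2020.

[11] Y. T. Lee, A. Sidford, and S. S. Vempala: Efficient convex optimization with membership oracles, *Proc. COLT*, 2018.

[12] Y. T. Lee, A. Sidford, and S. C. Wong: A faster cutting plane method and its implications for combinatorial and convex optimization, arXiv:1508.04874, 2015.

[13] L. Lovász: Submodular functions and convexity, *Mathematical Programming — The State of the Art*, Springer-Verlag, 1983, 235–257.

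[14] C. N. Morris: Natural exponential families with quadratic variance functions, *Ann. Statist.*, 10 (1982), 65–80.

[15] A. B. J. Novikoff: On convergence proofs on perceptrons, *Proc. Symposium on the Mathematical Theory of Automata*, 1962, 615–622.

[16] M. Queyranne: Minimizing symmetric submodular functions, *Math. Programming*, 82 (1998), 3–12.

[17] A. Schrijver: A combinatorial algorithm minimizing submodular functions in strongly polynomial time, *J. Combin. Theory*, B80 (2000), 346–355.

[18] C. M. Stein: Estimation of the mean of a multivariate normal distribution, *Ann. Statist.*, 9 (1981), 1135–1151.
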